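# A worst-case sample threshold, cubic in the number of actions, for fitted policy iteration on a single sample path

Claude

*Autonomous unpublished manuscript*

**Abstract** Antos, Szepesvári and Munos bounded the error of Bellman-residual fitted policy iteration when every iteration reuses one trajectory. With $L$ actions, their effective dimension is of order $LV_++L^2V_\times$, where $V_+$ and $V_\times$ are the pseudo-dimension and the VC-crossing dimension of the function set. We determine how much of the second term is needed. Fix a discount factor $\gamma\ge1/2$. Assume a uniform behaviour policy, geometric mixing, zero inherent Bellman error, and transition densities at most $C$ relative to the stationary distribution. For small $\epsilon$, and with the other parameters above absolute constants, the algorithm's worst-case sample complexity for sup-norm error $\epsilon$ is
$$CL^3V_\times+CL^2V_+/\epsilon^2$$
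up to logarithmic factors. Thus the crossing dimension sets a threshold but does not affect the rate. Below the threshold the algorithm can cycle between bad policies forever, although every fitting step has a unique solution. If only an $O(L)$ bound on discounted-average concentrability is assumed, the weighted-norm sample complexity is instead $L^3V_\times/\epsilon^2$, again up to logarithmic factors.

**Key words** Reinforcement learning, policy iteration, Bellman-residual minimization, data reuse, VC-crossing dimension, lower bounds

## 1 Introduction

When policy iteration is run on a fixed batch of data, each policy is evaluated on the transitions that were used to choose it. Antos, Szepesvári and Munos (2008), henceforth ASM, handled this dependence by a bound that is uniform over all greedy policies. A greedy policy is determined by pairwise comparisons of $L$ functions, and they charged the VC-crossing dimension $V_\times$ once for every pair. The resulting term $L^2V_\times$ dominates their estimation error.

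There are two reasons to suspect that this charge is too high. First, the comparisons involve only $L$ functions, and for linear function sets the correct count is nearly linear in $L$. Second, a greedy policy is sensitive to the data only where action values are almost tied, and there the choice of action should matter little. We show that the first objection is wrong in general. The second is right once the sample exceeds a threshold, which we identify.

Our first result (Theorem 1) is an example with bounded pseudo-dimension and zero inherent Bellman error in which the greedy policies can store $\Omega(L^2V_\times)$ bits. The algorithm is forced to use these bits to memorize transitions of one action. That action accounts for a fraction $1/L$ of the data, so the failure persists up to order $L^3V_\times$ samples. Further iterations do not help, because overfitting in one region of the state space creates ties in a second region, and conversely.

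Our second result (Theorem 2) is a matching upper bound for the unmodified algorithm. We show that the crossing dimension multiplies only the distance between successive iterates. If the transition densities are bounded and the sample is above the threshold, this contribution contracts from one iteration to the next. The remaining estimation error does not involve $V_\times$, and no algorithm can improve its order (Proposition 3).

The lower bounds involving $V_\times$ concern this algorithm rather than all learners, and they require $L$ to exceed an absolute constant. We make no claim of optimality in the discount factor or the mixing rate.

Sections 2 and 3 give the setting and the algorithm. Section 4 states the results and proves the two theorems. Section 5 discusses earlier work, and Section 6 lists open questions. Auxiliary proofs are in the Appendix.

## 2 Definitions

Consider a Markovian Decision Problem (MDP) with compact state space $\mathcal X\subset\mathbb R^s$, actions $a_1,\dots,a_L$ with $L\ge2$, transition kernel $P$ and discount factor $\gamma\in(0,1)$. Rewards are bounded in absolute value by $\hat R_{\max}$ and have mean $r$. Put $H=1/(1-\gamma)$.

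For a deterministic stationary policy $\pi$, let
$$(P^\pi Q)(x,a)=\int Q(y,\pi(y))\,P(dy|x,a),\qquad T^\pi Q=r+\gamma P^\pi Q .$$
The fixed point of $T^\pi$ is $Q^\pi$, and $Q^*=Q^{\pi^*}$ is the optimal action-value function. Greedy policies break ties in favour of the smallest index.

**Assumption 1 (Sample Path)** *The data $Z_t=(X_t,A_t,R_t,X_{t+1})$, $1\le t\le N$, are generated by a known stationary policy with $\pi_b(a|x)\ge\pi_{b0}>0$. The chain $\{X_t\}$ is stationary with marginal $\nu$, and its $\beta$-mixing coefficients satisfy $\beta_m\le\bar\beta\exp(-bm^\kappa)$.*

A distribution $\rho$ on states is extended to state-action pairs by drawing the action uniformly. Thus $\|Q\|_\rho^2=L^{-1}\sum_a\int Q(x,a)^2\rho(dx)$.

Let $\mathcal F$ be a set of real functions on $\mathcal X$. Action-value functions are taken from $\mathcal F^L$, with one component per action. The *pseudo-dimension* $V_+$ is the VC-dimension of the subgraphs of members of $\mathcal F$. The *VC-crossing dimension* $V_\times$ is the VC-dimension of the sets $\{f\ge f'\}$ with $f,f'\in\mathcal F$. ASM show that $V_+\le V_\times$.

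**Assumption 2 (Function Set)** *The members of $\mathcal F$ are bounded in absolute value by $Q_{\max}$, and $1\le V_+\le V_\times<\infty$.*

With $\pi$ ranging over the policies greedy for members of $\mathcal F^L$, the inherent Bellman errors are
$$E_\infty=\sup_\pi\inf_{f\in\mathcal F^L}\|f-T^\pi f\|_\nu,\qquad E_1=\sup_\pi\sup_{f\in\mathcal F^L}\inf_{h\in\mathcal F^L}\|h-T^\pi f\|_\nu ,$$
and $E=(E_\infty^2+E_1^2)^{1/2}$. The two concentrability coefficients are
$$C_\nu=\sup_{x,a}\Big\|\frac{dP(\cdot|x,a)}{d\nu}\Big\|_\infty,\qquad C_{\rho,\nu}=(1-\gamma)^2\sum_{m\ge1}m\gamma^{m-1}c_{\rho,\nu}(m),$$
where $c_{\rho,\nu}(m)=\sup_{\pi_1,\dots,\pi_m}\|d(\rho P^{\pi_1}\cdots P^{\pi_m})/d\nu\|_\infty$.

The last density is taken over state-action pairs, so $L\le C_{\rho,\nu}\le LC_\nu$. ASM suppress this factor $L$ when they pass to $C_\nu$, but here it must be kept.

The letter $c$ denotes absolute constants that may change from line to line. We assume throughout that suprema are measurable and that the minima defining the algorithm are attained.

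## 3 Algorithm

Write $Z=(X,A,R,X')$ for a generic transition, and put
$$\mathsf E_Ng=\frac1N\sum_{t=1}^N\frac{g(Z_t)}{L\pi_b(A_t|X_t)} .$$
Its mean $\mathsf Eg$ is the expectation of $g(Z)$ when $X\sim\nu$ and $A$ is uniform.

Given a policy $\pi$, the *target* of $f$ is $U_f=R+\gamma f(X',\pi(X'))$. The loss of ASM is
$$\hat{\mathcal L}(f,h;\pi)=\mathsf E_N\big[(f(X,A)-U_f)^2-(h(X,A)-U_f)^2\big].$$
The conditional variance of the target cancels, so the mean of this loss is
$$\mathcal L(f,h;\pi)=\|f-T^\pi f\|_\nu^2-\|h-T^\pi f\|_\nu^2 .$$

The algorithm starts from $Q_{-1}\in\mathcal F^L$. For $k\ge0$ it lets $\pi_k$ be greedy for $Q_{k-1}$ and computes
$$Q_k\in\operatorname*{argmin}_{f\in\mathcal F^L}\ \sup_{h\in\mathcal F^L}\hat{\mathcal L}(f,h;\pi_k).\tag{1}$$
If $Q_{-1}$ does not depend on the action, then $\pi_0\equiv a_1$.

Taking $h=f$ shows that the criterion in (1) is nonnegative. It vanishes exactly when $f$ is a least-squares fit in $\mathcal F^L$ to its own targets.

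## 4 Main Results

**Theorem 1 (Lower Bound)** *There are positive absolute constants $c_0,L_0,\bar\beta_0,b_0$ with the following property. Let $\gamma\in[1/2,1)$ and $p\in(0,1]$, and let $L\ge L_0$ and $D\ge1$ be integers. There exist a finite MDP with rewards in $[-3,3]$ and a compact set $\mathcal F$ with $Q_{\max}=3H$ such that, under the uniform behaviour policy:*

*(i) $E=0$, $V_+\le c_0$ and $D\le V_\times\le c_0D$.*

*(ii) $\beta_m\le\bar\beta_0e^{-b_0m}$, $C_\nu\le c_0/p$ and $C_{\nu,\nu}\le c_0L$.*

*(iii) Suppose that $c_0L^2\log L\le pN\le L^3D/200$ and $\pi_0\equiv a_1$. With probability at least $9/10$, the minimizer in (1) is unique for every $k$, and for every $K\ge1$,*
$$\|Q^*-Q^{\pi_K}\|_\infty\ge\frac1{10},\qquad\|Q^*-Q^{\pi_K}\|_\nu\ge\frac{\sqrt p}{c_0}.$$

For the upper bounds, put $B=(1+\gamma)Q_{\max}+\hat R_{\max}$. Given $\delta\in(0,1)$, define an effective sample size $n$ and two dimensions by
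$$q=1+\Big\lceil\big(b^{-1}\log^+(2\bar\beta N/\delta)\big)^{1/\kappa}\Big\rceil,\qquad n=\frac{L\pi_{b0}N}{q},$$
$$d_+=LV_+\log(2LN/\delta),\qquad d_\times=L^2V_\times\log(2LN/\delta).$$

**Theorem 2 (Upper Bounds)** *Under Assumptions 1 and 2, with probability at least $1-\delta$, the following hold for all $K\ge1$.*

*(a) For every $\rho$,*
$$\|Q^*-Q^{\pi_K}\|_\rho\le cH^2\sqrt{C_{\rho,\nu}}\Big(E+B\sqrt{d_\times/n}\Big)+2HB\gamma^K .$$

*(b) If $n\ge c_1H^4LC_\nu d_\times$, where $c_1$ is an absolute constant, then*
$$\|Q^*-Q^{\pi_K}\|_\infty\le cH^2\sqrt{LC_\nu}\Big(E+B\sqrt{d_+/n}\Big)+10HB\Big(\frac{1+\gamma}2\Big)^K .$$

Part (a) is the square-root rate that ASM anticipated. In part (b), the crossing dimension appears only in the condition on $n$. A standard testing argument shows that the estimation term left in (b) is unavoidable.

**Proposition 3** *Let $L\ge2$, $v\ge1$ and $N\ge1$ be integers, and let $p\in(0,1/2]$. There is a set $\mathcal F$ with $V_\times\le cv$ and $Q_{\max}=H$, together with a finite family of MDPs with rewards in $[-1,1]$, such that the following hold under the uniform behaviour policy. Each MDP has $E=0$, $C_\nu\le2/p$ and $\beta_m\le\bar\beta_0e^{-b_0m}$. For any learner, there is an MDP in the family on which its policy $\hat\pi$ satisfies, with probability at least $1/7$,*
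$$\|Q^*-Q^{\hat\pi}\|_\infty\ge\frac\gamma{32}\min\Big\{1,\sqrt{\frac{L^2v}{pN}}\Big\}.$$

To combine these results, fix $\gamma\in[1/2,1)$. Let $\mathcal P$ be the set of problems with $L$ actions, uniform behaviour policy, and
$$\hat R_{\max}\le3,\quad Q_{\max}\le3H,\quad\beta_m\le\bar\beta_0e^{-b_0m},\quad E=0,\quad V_+\le v,\quad V_\times\le D .$$
The *sample complexity* of (1) on a subset of $\mathcal P$ is the least $N^*$ with this property: for every problem in the subset, every initialization, every $N\ge N^*$ and all sufficiently large $K$, the error of $\pi_K$ is at most $\epsilon$ with probability at least $9/10$.

**Corollary 4** *Let $L$, $v$, $C$ and $1/\epsilon$ exceed a suitable absolute constant, and let $D\ge v$. Up to logarithmic factors and constants depending on $\gamma$, the sample complexity of (1) is*

*(a) $CL^3D+CL^2v/\epsilon^2$ for the error $\|Q^*-Q^{\pi_K}\|_\infty$, on the problems in $\mathcal P$ with $C_\nu\le C$;*

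*(b) $L^3D/\epsilon^2$ for the error $\|Q^*-Q^{\pi_K}\|_\nu$, on the problems in $\mathcal P$ with $C_{\nu,\nu}\le c_0L$.*

Sections 4.1 and 4.2 prove Theorem 1. Sections 4.3 and 4.4 prove Theorem 2.

### 4.1 Construction of the Example

**The grid.** Let $M=\lfloor(L-1)/2\rfloor$ and $Y=\{1,\dots,M\}^2\times\{1,\dots,D\}$. We view $Y$ as an $M\times M$ grid with $D$ points in each *cell*. A *line* is a row, a column or the empty set. Two distinct lines share at most one cell.

Assign the actions $a_2,\dots,a_{2M+1}$ bijectively to the rows and columns, and assign the empty line to the remaining actions. Write $\ell_a$ for the line of action $a$. Every point then has one *row action* and one *column action*.

Fix $\psi:Y\to(0,1/100)$ whose values are linearly independent over the rationals. Put $\alpha=1/\sqrt2$.

**The MDP.** The state space consists of two copies $Y_1,Y_2$ of $Y$, called *regions*, and thirteen *single states*. These are $o$ and, for $i=1,2$, the states $e_i,e_i',s_i^+,s_i^-,w_i,z_i$.

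Let $\mu_0=10^{-5}$. The distribution $\mu$ gives mass $\mu_0$ to each of $e_i,e_i',w_i,z_i$ and $Y_i$, spread uniformly within $Y_i$. It divides the remaining mass equally among the four states $s_i^\pm$. The rewards and transitions are as follows.

| State | Action | Reward | Next state |
|---|---|---|---|
| $o$ | $a_1$ | $0$ | $o$ |
| $o$ | other | $-3$ | drawn from $\mu$ with probability $p$, otherwise $o$ |
| $e_i$ | any | $0$ | $s_i^+$ |
| $e_i'$ | any | Bernoulli($\alpha$) | $s_i^+$ |
| $s_i^\pm$ | $a_1$ | $0$ | uniform on $Y_i$ |
| $z_i$ | $a_1$ | $0$ | $o$ |
| $s_i^\pm,\ z_i$ | other | $-2$ | $o$ |
| $y\in Y_i$ | row action of $y$ | $\psi(y)$ | $w_i$ |
| $y\in Y_i$ | column action of $y$ | $\psi(y)$ | $z_{3-i}$ |
| $y\in Y_i$ | other | $\psi(y)-1$ | $o$ |
| $w_i$ | any | $1$, except $0$ at $(w_1,a_1)$ | $o$ |

Row actions are the good ones. A column action will look equally good when the value of the state $z_{3-i}$ to which it leads is wrongly fitted as $1$.

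**The code.** A *code point* is a number $\gamma^2(\bar\psi+u)$, where $u\in\{-1,0,\gamma\}$ and $\bar\psi$ is the average of $\psi$ over a nonempty list of at most $|Y|$ points. Repetitions in the list are allowed.

A code point determines $u$ and $\bar\psi$. By rational independence it also determines the set of points in the list, which we call its *label*. There are finitely many code points.

Let $N_0=\lceil L^3D/(200p)\rceil$. Choose $\delta_0\in(0,1/100]$ so that distinct code points are at least $4\delta_0$ apart, and $\alpha$ is at least $\delta_0$ away from every fraction with denominator at most $N_0$. Put $\eta=\delta_0/(2\sqrt{N_0})$.

Number the points of $Y$ by $\iota(y)\in\{0,\dots,|Y|-1\}$ and its subsets by $\operatorname{rk}(S)\in\{0,\dots,2^{|Y|}-1\}$. For $y$ on a line $\ell$, let
$$\xi_{\ell,S}(y)=\eta\,\frac{2|Y|\operatorname{rk}(S)+2\iota(y)+\chi}{2|Y|\,2^{|Y|}},\qquad
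\chi=\begin{cases}\mathbb I_{\{y\in S\}}&\text{if $\ell$ is a row},\\ \mathbb I_{\{y\notin S\}}&\text{if $\ell$ is a column}.\end{cases}$$
These perturbations take values in $[0,\eta)$ and have three properties.

- **(X1)** For fixed $\ell$ and $S$, the value $\xi_{\ell,S}(y)$ increases with $\iota(y)$.
- **(X2)** For fixed $\ell$, the functions $\xi_{\ell,S}$ increase pointwise with $\operatorname{rk}(S)$.
- **(X3)** If $y$ lies on the row $\ell$ and the column $\ell'$, then $\xi_{\ell,S}(y)-\xi_{\ell',S}(y)$ is positive for $y\in S$ and negative otherwise.

The first two properties keep the dimensions small. The third lets $L$ functions jointly store a subset of a set of $M^2D$ points.

**The function set.** The set $\mathcal F$ consists of all $f$ with $|f|\le3H$ that satisfy the following two conditions for $i=1,2$.

1. Either $|f(s_i^+)-f(s_i^-)|\le1/20$, or $f(z_i)=1$.
2. On $Y_i\cup\{e_i,e_i'\}$, the function is of one of two kinds.
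   - *Regular:* $f(e_i')-f(e_i)=\alpha$, and for some line $\ell$ the function $f-\psi$ is constant on $\ell$ and constant on $Y_i\setminus\ell$.
   - *Coded,* with line $\ell$, level $u\in\{0,\gamma\}$ and pattern $S$: $f=\psi+u+\xi_{\ell,S}$ on $\ell$, and $f=\psi-1$ on $Y_i\setminus\ell$. Here $S$ must be the label of a code point nearest to $f(e_i)$. The value $f(e_i')$ is free.

This set is a finite union of compact sets.

**Lemma 5** *The example satisfies parts (i) and (ii) of Theorem 1.*

Let $N(x,a)$ be the number of sample transitions from $(x,a)$. Let $S_i\subset Y_i$ be the set of observed successors of $(s_i^+,a_1)$.

**Lemma 6** *For $N$ as in Theorem 1, the following hold for $i=1,2$ with probability at least $9/10$.*

*(G1) Every action is tried at every single state, and in at least two cells of every row and every column of $Y_i$.*

*(G2) $N(z_i,a_1)<\min\{N(s_i^+,a_1),N(s_i^-,a_1)\}/200$.*

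*(G3) $N(s_i^+,a_1)\le|Y|/10$, and at most a quarter of the transitions from $(s_i^-,a_1)$ end in $S_i$.*

Both lemmata are proved in the Appendix.

### 4.2 Proof of the Lower Bound

Call a policy *correct on $Y_i$* if it plays the row action everywhere in $Y_i$. Call it *overfitted on $Y_i$* if it plays the row action on $S_i$ and the column action on $Y_i\setminus S_i$.

A policy has *type $i$* if it is overfitted on $Y_i$, is correct on $Y_{3-i}$, plays $a_1$ at $o$ and at all the states $s_j^\pm,z_j$, and does not play $a_1$ at $w_1$.

**Lemma 7** *Assume (G1)–(G3), and let $\pi\equiv a_1$ or let $\pi$ have a type. Then (1), with $\pi_k=\pi$, has a unique minimizer. Its greedy policy has type $1$ if $\pi\equiv a_1$, and type $3-i$ if $\pi$ has type $i$.*

*Proof* We first show that at most one $f$ is a least-squares fit to its own targets, and then that one exists.

The least-squares problem splits over actions. For each action it splits further over the blocks $\{o\}$, $\{w_i\}$, $\{s_i^+,s_i^-,z_i\}$ and $Y_i\cup\{e_i,e_i'\}$. On a block, the fit minimizes the *excess*
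$$\sum_xN(x,a)\big(f(x,a)-\bar U(x,a)\big)^2,$$
where $\bar U(x,a)$ is the average target at $(x,a)$. All targets are bounded by $3+3\gamma H=3H$, so the bound on $|f|$ never prevents matching them.

Let $f$ be a fit to its own targets.

*Step 1: the last states of an excursion.* We have $f(o,a_1)=\gamma f(o,a_1)$, so $f(o,a_1)=0$. Hence $f(w_i,a)=r(w_i,a)$, and $f(s_i^\pm,a)=f(z_i,a)=-2$ for $a\ne a_1$.

The target at $(z_i,a_1)$ is $0$. By condition 1, the fitted value there is either free or forced to be $1$. Thus $f(z_i,a_1)\in\{0,1\}$.

*Step 2: lines and levels.* On $Y_i$ the targets for action $a$ equal $\psi-1$ off $\ell_a$. On $\ell_a$ they equal $\psi+u_i^{\rm row}$ or $\psi+u_i^{\rm col}$, according to the kind of line, where
$$u_i^{\rm row}=\gamma\,r(w_i,\pi(w_i)),\qquad u_i^{\rm col}=\gamma f(z_{3-i},a_1).$$
Both numbers lie in $\{0,\gamma\}$. The target at $e_i$ is $t_i=\gamma f(s_i^+,a_1)$. The average target at $e_i'$ is $t_i+\hat\alpha$, where $\hat\alpha$ is a fraction with denominator at most $N_0$.

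There is a coded function with the right line and level that matches the average targets at $e_i$ and $e_i'$. Its excess is at most $N_0\eta^2=\delta_0^2/4$.

A regular function has excess at least $(\alpha-\hat\alpha)^2/2\ge\delta_0^2/2$. By (G1), a coded function with the wrong line, or with the wrong level on a nonempty line, errs by at least $1/4$ at a sampled point. Therefore $f(\cdot,a)$ is coded, with the right line and level.

*Step 3: the states $s_i^\pm$ and $z_i$.* Let $A_i^\pm=\bar U(s_i^\pm,a_1)$.

Suppose that $\pi$ is not overfitted on $Y_i$. By Step 2, the values $f(y,\pi(y))$, $y\in Y_i$, lie in an interval of length $1/100+\eta\le1/50$. The triple $(A_i^+,A_i^-,0)$ then satisfies condition 1 and is the unique fit. In particular, $f(z_i,a_1)=0$.

Suppose instead that $\pi$ is overfitted on $Y_i$. Then $u_i^{\rm row}=\gamma$. The previous case applies to $Y_{3-i}$ and gives $u_i^{\rm col}=0$. By (G3),
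$$A_i^+-A_i^-\ge\gamma\big(\tfrac34\gamma-\tfrac1{50}\big)>\tfrac3{20}.$$
A candidate whose values at $s_i^+$ and $s_i^-$ differ by at most $1/20$ therefore has excess at least $\min_\pm N(s_i^\pm,a_1)/200$. The best candidate with value $1$ at $z_i$ is $(A_i^+,A_i^-,1)$, and its excess is $N(z_i,a_1)$. By (G2), it is the unique fit.

In both cases,
$$f(s_i^\pm,a_1)=A_i^\pm,\qquad f(z_i,a_1)=\mathbb I_{\{\pi\text{ is overfitted on }Y_i\}}.\tag{2}$$

*Step 4: the patterns.* On $S_i$, the policy $\pi$ plays either $a_1$ throughout or the row action throughout. So $t_i=\gamma A_i^+$ is within $\eta\le\delta_0$ of a code point with label $S_i$.

A coded function with another pattern has its value at $e_i$ at least $2\delta_0$ away from that code point. Its excess is then at least $\delta_0^2$. Hence every $f(\cdot,a)$ has pattern $S_i$ and matches the average targets at $e_i$ and $e_i'$.

*Step 5: the state $o$.* All values determined so far are less than $3$. For $a\ne a_1$ it follows that $f(o,a)=\bar U(o,a)<0$.

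These steps determine $f$. For existence, define $f$ by the values just found, in the following order:

- the values at $(o,a_1)$, $w_i$ and $z_i$, using Step 1 and the second formula in (2);
- the values on the regions, with patterns $S_i$;
- the values at $s_i^\pm$, then at $e_i,e_i'$, and then the remaining values at $o$.

The targets of this function have the form used in Steps 1–5. The same comparisons therefore show that it is their least-squares fit on every block. The minimum in (1) is thus zero and is attained only at $f$.

The greedy policy of $f$ plays $a_1$ at $o,s_j^\pm,z_j$, and it avoids $a_1$ at $w_1$. By (X3), it is overfitted on $Y_j$ if $u_j^{\rm row}=u_j^{\rm col}$. It is correct on $Y_j$ if $(u_j^{\rm row},u_j^{\rm col})=(\gamma,0)$.

For $\pi\equiv a_1$, these pairs are $(0,0)$ on $Y_1$ and $(\gamma,0)$ on $Y_2$. For $\pi$ of type $i$, by (2) they are $(\gamma,0)$ on $Y_i$ and $(\gamma,\gamma)$ on $Y_{3-i}$. □

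*Proof of Theorem 1* Parts (i) and (ii) are Lemma 5. On the event of Lemma 6, Lemma 7 shows that all minimizers are unique and that $\pi_1,\pi_2,\dots$ have types $1,2,1,2,\dots$.

Let $\pi_K$ have type $i$, and let $\pi'$ agree with $\pi_K$ except that it is correct on $Y_i$. Both policies remain at $o$ once they reach it. Therefore, for every $a$,
$$(Q^*-Q^{\pi_K})(e_i,a)\ge(Q^{\pi'}-Q^{\pi_K})(e_i,a)=\gamma^3\Big(1-\frac{|S_i|}{|Y|}\Big)\ge\frac1{10}.$$
The proof of Lemma 5 shows that $\nu(e_i)\ge p\mu_0/10$, which gives the weighted-norm bound. □

### 4.3 Bounds on the Error of the Fitting Procedure

We now work in the general setting of Theorem 2. We may assume $n\ge d_\times$. Otherwise the condition in (b) fails, and the trivial bound $B$ on Bellman residuals suffices for the proof of (a).

Define the seminorm
$$\|g\|_P^2=\sup_{x,a}\int\max_{a'}g(y,a')^2\,P(dy|x,a).$$
With $G=\sqrt{LC_\nu}$, every policy $\pi$ satisfies
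$$\|P^\pi g\|_\infty\le\|g\|_P\le\min\{\|g\|_\infty,\ G\|g\|_\nu\}.\tag{3}$$

We use the following uniform Bernstein inequality, proved in the Appendix.

**Lemma 8** *Fix at most $5N$ classes $\mathcal G_j$ of functions of $Z$, with $\mathcal G_j$ bounded by $K_j$. Suppose that on every list of at most $2N$ points, $\mathcal G_j$ has an empirical $L^1$-cover of radius $K_j/N$ and size at most $e^{d_j}$, where $d_j\ge\log(4N/\delta)$. If $N\ge q$, then with probability at least $1-\delta$, for all $j$ and all $g\in\mathcal G_j$,*
$$|(\mathsf E_N-\mathsf E)g|\le c\Big(\sqrt{\mathsf Eg^2\,d_j/n}+K_jd_j/n\Big).$$

Applied directly to the loss, this lemma leaves a term $B^2d_\times/n$, which would keep $V_\times$ in the rate. We avoid that term by truncation. The part removed by truncation has an envelope that does not involve the policy, so it can be controlled by $V_+$ alone.

**Lemma 9** *With probability at least $1-\delta$, for all $f,h,Q'\in\mathcal F^L$, with $\pi$ greedy for $Q'$,*
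$$|\hat{\mathcal L}(f,h;\pi)-\mathcal L(f,h;\pi)|\le\tfrac18\|f-h\|_\nu^2+\zeta(f),$$
*where*
$$\zeta(f)=c\Big(\frac{B^2d_+}n+\frac{d_\times}n\|f-Q'\|_P^2\Big).$$

*Proof* Put $u=f-h$ and $\Delta=f-Q'$. Since $\pi$ is greedy for $Q'$,
$$U_f=U^\circ+\gamma\Delta(X',\pi(X')),\qquad U^\circ=R+\gamma\max_aQ'(X',a).$$
The integrand of the loss is therefore $g_0-2\gamma g$, where
$$g_0=u(X,A)\big((f+h)(X,A)-2U^\circ\big),\qquad g=u(X,A)\,\Delta(X',\pi(X')).$$

Let $\bar g=|u(X,A)|\max_a|\Delta(X',a)|$. Then $|g|\le\bar g\le4B^2$. Conditioning on $(X,A)$ gives
$$\sigma:=(\mathsf E\bar g^2)^{1/2}\le\|u\|_\nu\|\Delta\|_P .$$
We also have $|g_0|\le2B|u(X,A)|\le4B^2$.

Let $\tau$ range over the grid $4B^22^{-j}$, $0\le j\le\lceil\log_2N\rceil$, and let $g_\tau$ be $g$ clipped to $[-\tau,\tau]$. We apply Lemma 8 to the class of all $g_0$ and, for each $\tau$, to the classes of all $(\bar g-\tau)_+$ and of all $g_\tau$. Their bounds are $4B^2$, $4B^2$ and $\tau$.

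To bound the covering numbers, recall that $\mathcal F$ has empirical $L^1$-covers of radius $\epsilon\le Q_{\max}$ and size at most $e(V_++1)(4eQ_{\max}/\epsilon)^{V_+}$ (Haussler, 1995). Cover each of the $3L$ components of $f,h,Q'$ at radius $Q_{\max}/(cLN^2)$, on the current and next states of the list. Products of bounded functions, maxima and clipping are Lipschitz. The first two kinds of classes do not involve $\pi$, so they admit $d_j=cd_+$.

For $g_\tau$ we must also specify $\pi$ at the next states. It is determined by the sets $\{Q'(\cdot,a_i)\ge Q'(\cdot,a_j)\}$ with $i<j$. By Sauer's lemma there are at most $(2N+1)^{L^2V_\times}$ possibilities. These classes therefore admit $d_j=cd_\times$.

On the event of Lemma 8,
$$|(\mathsf E_N-\mathsf E)g_0|\le cB\|u\|_\nu\sqrt{d_+/n}+cB^2d_+/n.\tag{4}$$
The function $\phi=(\bar g-\tau)_+$ satisfies $\mathsf E\phi^2\le4B^2\mathsf E\phi$. Hence $\mathsf E_N\phi\le2\mathsf E\phi+cB^2d_+/n$. Moreover $|g-g_\tau|\le\phi\le\bar g^2/(4\tau)$. It follows that
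$$|(\mathsf E_N-\mathsf E)g|\le c\Big(\sigma\sqrt{\frac{d_\times}n}+\frac{\tau d_\times}n+\frac{\sigma^2}\tau+\frac{B^2d_+}n\Big).$$
The term $\sigma^2/\tau$ can be omitted for $\tau=4B^2$, since then $\phi=0$.

Let $\tau^*=\sigma\sqrt{n/d_\times}$. If $\tau^*$ lies in the range of the grid, choose $\tau$ within a factor two of it. If it lies above the range, choose $\tau=4B^2$. If it lies below, choose the smallest $\tau$, for which $\tau d_\times/n\le4B^2/n$ because $d_\times\le n\le N$. In all three cases,
$$|(\mathsf E_N-\mathsf E)g|\le c\|u\|_\nu\|\Delta\|_P\sqrt{d_\times/n}+cB^2d_+/n.\tag{5}$$
The lemma follows from (4), (5) and the inequality $xy\le x^2/16+4y^2$. □

**Lemma 10** *On the event of Lemma 9, let $\pi$ be greedy for $Q'\in\mathcal F^L$, and let $Q$ minimize the criterion (1) for $\pi$. Then for every $f\in\mathcal F^L$,*
$$\|Q-T^\pi Q\|_\nu^2\le2\big(E_1^2+\|f-T^\pi f\|_\nu^2+\zeta(Q)+\zeta(f)\big).$$

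*Proof* We use $\|f-h\|_\nu^2\le2\|f-T^\pi f\|_\nu^2+2\|h-T^\pi f\|_\nu^2$ in Lemma 9. Letting $h$ approach a best approximation of $T^\pi Q$ gives
$$\sup_h\hat{\mathcal L}(Q,h;\pi)\ge\tfrac34\|Q-T^\pi Q\|_\nu^2-\tfrac54E_1^2-\zeta(Q).$$
The opposite deviation bound gives
$$\sup_h\hat{\mathcal L}(f,h;\pi)\le\tfrac54\|f-T^\pi f\|_\nu^2+\zeta(f).$$
The first supremum is at most the second, by the choice of $Q$. □

### 4.4 Propagation of Errors and Proof of the Upper Bounds

Let $\varepsilon_k=Q_k-T^{\pi_k}Q_k$, so that $\|\varepsilon_k\|_\infty\le B$. For any $f$ and $\pi$,
$$f-Q^\pi=(I-\gamma P^\pi)^{-1}(f-T^\pi f).\tag{6}$$
Since $\pi_{k+1}$ is greedy for $Q_k$,
$$Q^*-Q^{\pi_{k+1}}\le\gamma P^{\pi^*}(Q^*-Q_k)+\gamma P^{\pi_{k+1}}(Q_k-Q^{\pi_{k+1}}),$$
and $Q_k-T^{\pi_{k+1}}Q_k\le\varepsilon_k$. Applying (6) twice recovers the inequality of Munos (2003) used by ASM:
$$Q^*-Q^{\pi_{k+1}}\le\gamma P^{\pi^*}(Q^*-Q^{\pi_k})+\gamma\Big[P^{\pi^*}(I-\gamma P^{\pi_k})^{-1}+P^{\pi_{k+1}}(I-\gamma P^{\pi_{k+1}})^{-1}\Big]|\varepsilon_k|.\tag{7}$$

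*Proof of Theorem 2(a)* We have $\|f-Q'\|_P\le2B$ for all $f,Q'\in\mathcal F^L$. Lemma 10 therefore gives $\|\varepsilon_k\|_\nu\le c(E+B\sqrt{d_\times/n})$ for every $k$.

Iterate (7) and expand the inverses as Neumann series. For each $m\ge1$, at most $2m$ terms contain a product of exactly $m$ transition operators applied to some $|\varepsilon_k|$. By Jensen's inequality, each has $\rho$-norm at most $\gamma^m\sqrt{c_{\rho,\nu}(m)}\max_k\|\varepsilon_k\|_\nu$. Cauchy–Schwarz gives
$$\sum_{m\ge1}2m\gamma^m\sqrt{c_{\rho,\nu}(m)}\le2\gamma H^2\sqrt{C_{\rho,\nu}} .$$
The remaining term, which comes from $\pi_0$, is at most $2HB\gamma^K$. □

*Proof of Theorem 2(b)* Put $\Gamma_k=\|Q^*-Q^{\pi_k}\|_\infty$ and $\sigma_k=\|\varepsilon_k\|_P$. Let $k\ge1$. By (3) and (7),
$$\Gamma_k\le\gamma\Gamma_{k-1}+2H\sigma_{k-1}.\tag{8}$$
By (3) and (6), $\|f-Q^\pi\|_P\le H\|f-T^\pi f\|_P$. Both $Q^{\pi_k}$ and $Q^{\pi_{k-1}}$ lie below $Q^*$, so their distance is at most $\max\{\Gamma_k,\Gamma_{k-1}\}$. The triangle inequality and (8) now give
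$$\|f-Q_{k-1}\|_P\le H\|f-T^{\pi_k}f\|_P+\Gamma_{k-1}+3H\sigma_{k-1}.\tag{9}$$

For a sufficiently large absolute constant $c_2\ge1$, put
$$\bar\sigma=c_2G\big(E+B\sqrt{d_+/n}\big),\qquad\omega=c_2G\sqrt{d_\times/n}.$$
Apply Lemma 10 with $Q'=Q_{k-1}$, take square roots and multiply by $G$. Use (9) for both $Q_k$ and $f$, and let $\|f-T^{\pi_k}f\|_\nu$ tend to its infimum, which is at most $E$. This yields
$$\sigma_k\le\bar\sigma+\omega\big(H\sigma_k+H\bar\sigma+2\Gamma_{k-1}+6H\sigma_{k-1}\big).$$

With $c_1=(64c_2)^2$, the condition on $n$ says that $\omega\le1/(64H^2)$. In particular $\omega H\le1/2$, so
$$\sigma_k\le3\bar\sigma+4\omega\Gamma_{k-1}+12\omega H\sigma_{k-1}.$$
Let $\Phi_k=\Gamma_k+8H\sigma_k$. Combining the last inequality with (8),
$$\Phi_k\le(\gamma+32\omega H)\Gamma_{k-1}+(2H+96\omega H^2)\sigma_{k-1}+24H\bar\sigma\le\frac{1+\gamma}2\,\Phi_{k-1}+24H\bar\sigma .$$
Since $\Phi_0\le10HB$, we conclude that
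$$\Gamma_K\le48H^2\bar\sigma+10HB\Big(\frac{1+\gamma}2\Big)^K.\qquad\square$$

## 5 Related Work

The algorithm, the crossing dimension and the pairwise count $L^2V_\times$ are due to ASM. They also constructed a set with finite pseudo-dimension and infinite crossing dimension, by adding small oscillations to an ordered family of increasing functions. Our perturbations $\xi_{\ell,S}$ adapt that device. Their example compares the two dimensions, but it does not show that the algorithm fails, and it does not address the number of actions.

Square-root rates for the modified Bellman residual are known in other settings. Chen and Jiang (2019) treat finite classes, and Duan, Jin and Li (2021) use local Rademacher complexities. Both work with the optimality operator, for which no class of greedy policies needs to be controlled. The same is true of fitted value iteration with a reused sample (Munos and Szepesvári, 2008). The policy iteration analyses of Lazaric et al. (2012) and Farahmand et al. (2016) draw new data at every iteration.

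In view of these works, Theorem 2(a) is the expected extension of known rates. To our knowledge, Theorem 1 and Theorem 2(b) are new.

Oscillation of approximate policy iteration and instability caused by extrapolation are classical (Bertsekas and Tsitsiklis, 1996; Tsitsiklis and Van Roy, 1996). In the classical examples the function set is not closed under the Bellman operators. Ours is closed under all of them, and the cycle is caused by data reuse. A recent preprint (arXiv:2612.22753) studies non-convergence of fitted Q-iteration on a fixed data set, in connection with its dependence on the horizon.

In multiclass learning, Daniely et al. (2012) showed that linear one-versus-all predictors have dimension nearly linear in the number of labels, whereas all-pairs predictors have nearly quadratic dimension. Property (X3) shows that one score per label can already have quadratic capacity, even with bounded crossing dimension.

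Storing a sample in the low-order digits of an average is folklore in adaptive data analysis. Lemma 8 combines the blocking method of Yu (1994) with offset symmetrization in the style of Liang et al. (2015). Proposition 3 is an application of Assouad's method.

## 6 Conclusions and Future Work

The term $L^2V_\times$ in the analysis of ASM cannot be reduced in the worst case, apart from logarithms. Under discounted-average concentrability it determines the rate. Under bounded transition densities it determines only the sample size at which the algorithm becomes reliable. Beyond that size, at fixed discount factor and mixing rate, the estimation error is optimal up to logarithms.

The example has clear limitations. Its function set is nonconvex and uses extremely small perturbations, and the constant $L_0$ is large. It would be interesting to know whether a convex set, or a set used in practice, can have the same threshold. We also do not know whether the factor $H^4$ in the condition of Theorem 2(b) is necessary.

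## Appendix: Proofs of the Auxiliary Results

**Proof of Lemma 5.**

*Inherent Bellman error.* Let $|Q|\le3H$, let $\pi$ be any policy, and put $f=(T^\pi Q)(\cdot,a)$. Then $|f|\le3H$. The table shows that $f(s_i^+)=f(s_i^-)$ and that $f$ is regular with line $\ell_a$. Thus $T^\pi Q\in\mathcal F^L$. In particular $Q^\pi\in\mathcal F^L$, so $E=0$.

*Pseudo-dimension.* Fix $m$ pairs, each consisting of a state and a threshold. In a region, at most $2m$ lines meet these states, and all other lines act like the empty line.

For a given line, the regular functions produce at most $(m+1)^2$ traces. The coded functions are totally ordered on the region, by (X2) and because $\eta<\gamma$. They therefore produce at most $m+1$ traces.

A region thus contributes at most $(2m+2)^3$ traces, and a single state contributes at most $m+1$. The total is at most $(2m+2)^{19}$, so $V_+\le c$.

*Crossing dimension.* Let $f,f'$ have lines $\ell,\ell'$ in a region. By (X1), $f-f'$ is monotone in $\iota$ on each of $\ell\setminus\ell'$, $\ell'\setminus\ell$ and the complement of $\ell\cup\ell'$.

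If $\ell\ne\ell'$, then $\ell\cap\ell'$ has at most $D$ points. If $\ell=\ell'$ and one of the functions is regular, then $f-f'$ is monotone on that line. If $\ell=\ell'$ and both are coded, then $f-f'$ has constant sign there.

On $m$ states, a region therefore contributes at most $(2m+2)^62^D$ traces of the sets $\{f\ge f'\}$. Shattering requires $2^m\le2^{13}(2m+2)^{12}4^D$, which implies $m\le cD$.

Conversely, every nonempty subset of $Y$ is a label. By (X3), comparisons of a row function with a column function shatter a cell. Hence $V_\times\ge D$.

*Concentrability.* Under any policy, the chain reaches $o$ within four steps. Between successive visits to $o$, it visits each other single state and each region at most once. Thus $\nu(o)\ge1/5$ and $\nu(\mathcal X\setminus\{o\})\le4p$.

Each other single state and each region has mass at least $\nu(o)(1-1/L)p\mu_0\ge p\mu_0/10$. Every transition into a region is uniform on it. It follows that $C_\nu\le10/(p\mu_0)$.

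Now start from $\nu$ and follow any sequence of policies. To be away from $o$ at a given time, the chain must have started away from $o$ or have left $o$ in the last four steps. This has probability at most $8p$. The state density with respect to $\nu$ is therefore at most $80/\mu_0$. Hence $c_{\nu,\nu}(m)\le80L/\mu_0$ for all $m$, and the same bound holds for $C_{\nu,\nu}$.

*Mixing.* If $p\le1/2$, the behaviour chain stays at $o$ with probability at least $1/2$. If $p>1/2$, it returns to $o$ in two steps through $w_1$, or in three steps through $e_1,s_1^+$, each with probability at least $\mu_0/8$.

In either case, from any state the chain is at $o$ after exactly six steps with probability bounded below by an absolute constant. Doeblin's condition gives $\beta_m\le\bar\beta_0e^{-b_0m}$. □

**Proof of Lemma 6.** Take $L_0\ge10^5$. The visits to $o$ cut the path into an initial piece of length at most four and i.i.d. cycles of length at most five. The sample contains the first $\lceil N/6\rceil$ cycles. It is contained in the initial piece together with the first $N$ cycles.

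Split the cells of each row and column into two groups, each containing at least a third of them. In one cycle, a given action is tried in a given group with probability at least $p\mu_0/(3L^2)$. The same lower bound holds for a given single state. By a union bound, (G1) fails with probability at most
$$5L^2\exp\big(-pN\mu_0/(18L^2)\big),$$
which is below $1/100$ for large $c_0$.

In one cycle, $(s_i^\pm,a_1)$ occurs with probability between $p/(5L)$ and $p/L$. The pair $(z_i,a_1)$ occurs with probability at most $p(\mu_0+1/L)/L\le2p\mu_0/L$. Since $pN/L\ge c_0L\log L$, Chernoff bounds show that, with probability at least $99/100$,
$$\frac{pN}{60L}\le N(s_i^\pm,a_1)\le\frac{2pN}L+1,\qquad N(z_i,a_1)\le\frac{4\mu_0pN}L+1 .$$
These inequalities imply (G2). They also give $N(s_i^+,a_1)\le L^2D/100+1\le|Y|/10$.

Finally, condition on the sequence of regions and single states visited, and on the actions taken at single states. Under uniform actions, the law of the next state is the same at all points of a region. The points visited in the regions are therefore conditionally independent and uniform.

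Given also $S_i$, the successors of $(s_i^-,a_1)$ fall in $S_i$ independently, each with probability at most $1/10$. Hoeffding's inequality gives the rest of (G3), except on an event of probability at most $1/100$. □

**Proof of Lemma 8.** First consider $m\le N$ i.i.d. observations and a class bounded by $1$, with covers of radius $1/N$ and size $e^d$. Write $\mathbb E_m$ for their empirical mean. For $\lambda\in(0,1]$ and $h=g+\lambda g^2$,
$$\mathbb E_mg-\mathbb Eg-2\lambda\mathbb Eg^2=(\mathbb E_m-\mathbb E)h-\lambda(\mathbb E_mg^2+\mathbb Eg^2).$$
Let $\Psi$ be the supremum of this expression over the class. Introduce an independent copy $Z_t'$ of the sample and random signs $\theta_t$. By Jensen's inequality and symmetry,
$$\mathbb Ee^{\lambda m\Psi/4}\le\mathbb E\sup_g\exp\Big(\frac\lambda4\sum_t\big[\theta_t(h(Z_t)-h(Z_t'))-\lambda(g(Z_t)^2+g(Z_t')^2)\big]\Big).$$

Replace $g$ by the nearest element of a cover on the $2m$ points, clipped to $[-1,1]$. This changes the sum by at most $10$. For a fixed $g$ we have $(h(Z_t)-h(Z_t'))^2\le8(g(Z_t)^2+g(Z_t')^2)$, so the expectation over the signs is at most one. Hence $\mathbb Ee^{\lambda m\Psi/4}\le e^{d+3}$.

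By Markov's inequality, with probability at least $1-e^{-x}$,
$$\mathbb E_mg-\mathbb Eg\le2\lambda\mathbb Eg^2+\frac{4(d+3+x)}{\lambda m}\quad\text{for all }g.$$
Take a union bound over both signs of $g$ and the dyadic $\lambda\in[1/(2N),1]$, and choose the best $\lambda$ for each $g$. For $x\ge1$ this gives
$$|\mathbb E_mg-\mathbb Eg|\le c\Big(\sqrt{\mathbb Eg^2\,(d+x)/m}+(d+x)/m\Big).\tag{10}$$

Now split the time indices by their residue modulo $q$. Each subsequence has length $m\ge N/(2q)$. The process $\{Z_t\}$ has mixing coefficient at most $\beta_{q-1}$ at lag $q$. The law of a subsequence therefore differs from the product of its marginals by at most $m\beta_{q-1}$ on any event (Yu, 1994). These errors sum to at most $N\beta_{q-1}\le\delta/2$.

On each subsequence and for each $j$, apply (10) to the functions $\pi_{b0}\,g/(K_j\pi_b(A|X))$ with $g\in\mathcal G_j$. They are bounded by $1$ and have second moment at most $L\pi_{b0}\mathsf Eg^2/K_j^2$. With $x=c\log(4N/\delta)$, the total failure probability under the product laws is at most $\delta/2$. Rescaling and averaging over the subsequences proves the lemma. □

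**Proof of Proposition 3.** The states are $o$, $s$ and the points of $Y=\{1,\dots,L\}\times\{1,\dots,v\}$. Transitions do not depend on the action. From $o$ the chain moves to $s$ with probability $p$ and otherwise stays. From $s$ it moves uniformly into $Y$, and from $Y$ it returns to $o$.

We have $\nu(s)=\nu(Y)=p/(1+2p)$, so $C_\nu\le2/p$. From any state, the chain is at $o$ after two steps with probability at least $1/4$. This gives the mixing bound, after adjusting $\bar\beta_0$ and $b_0$ if necessary.

The family is indexed by $\theta\in\{\pm1\}^Y$. All rewards are zero, except that action $a_i$ at $y=(i,j)$ pays $\pm1$ with mean $\epsilon_0\theta_y$, where
$$\epsilon_0=\tfrac14\min\big\{1,\sqrt{L^2v/(pN)}\big\}.$$

Let $\mathcal F$ consist of the functions bounded by $H$ that are constant on $Y$ outside one row $\{i\}\times\{1,\dots,v\}$. Every $T^\pi$ maps functions bounded by $H$ into $\mathcal F^L$, so $E=0$. On $m$ states, differences of members of $\mathcal F$ lie in at most $(m+1)^2$ vector spaces of dimension at most $2v+3$. Sauer's lemma then gives $V_\times\le cv$.

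Call $y=(i,j)$ *wrong* if $\hat\pi(y)=a_i$ and $\theta_y=-1$, or if $\hat\pi(y)\ne a_i$ and $\theta_y=1$. The error at $s$ is at least $\gamma\epsilon_0$ times the fraction of wrong points.

The pair $(y,a_i)$ is sampled at most $pN/(L^2v)$ times in expectation. Flipping $\theta_y$ therefore changes the law of the data by Kullback–Leibler divergence at most $4\epsilon_0^2pN/(L^2v)\le1/4$. By Pinsker's inequality, under uniform $\theta$ each point is wrong with probability at least $1/4$.

The wrong fraction is then at least $1/8$ with probability at least $1/7$. The same holds for some fixed $\theta$. □

**Proof of Corollary 4.** For the upper bounds, apply Theorem 2 with $\delta=1/10$. On $\mathcal P$ we have $n\ge N/(c\log(2N))$ and $B\le cH$.

For the first term of (a), apply Theorem 1 with $p=c_0/C$, with $\lfloor D/c_0\rfloor$ in place of $D$, and with the largest admissible $N$. Such an $N$ exists when $L$ is large.

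For the second term, apply Proposition 3 with $p=2/C$ and $\lfloor v/c\rfloor$ in place of $v$. The family is finite, so some member of it fails for infinitely many $K$.

For (b), apply Theorem 1 as before, but with $p=(2c_0\epsilon)^2$. □
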